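\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Estimating Sparse Precision Matrices:\\ A Short Proof of the Optimal Rates of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Liu and Zhou determined the minimax rate for estimating a sparse precision matrix under the matrix $\ell_w$ norms, $1\le w\le\infty$. This paper gives a short, elementary proof of their theorem. The upper bound follows from a deterministic inequality for a minimum residual estimator.

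The main simplification is in the lower bound. We show that the sign of a sparse row cannot be tested reliably, whatever the other rows may be. This takes one Schur complement and one convexity inequality, and it covers all the norms at once. The argument also removes the upper restriction on the sparsity level in the original theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

The precision matrix of a Gaussian vector encodes its conditional independence graph and enters directly into procedures such as discriminant analysis. When the dimension exceeds the sample size, it is usually estimated under a sparsity assumption. Available methods include penalized likelihood (Yuan and Lin, 2007), columnwise regression (Meinshausen and B\"uhlmann, 2006; Yuan, 2010) and the CLIME estimator of Cai, Liu and Luo (2011). The benchmark for these methods is the minimax rate found by Cai, Liu and Zhou (2016), hereafter CLZ. Its proof is long, chiefly because of the lower bound. The goal of the present paper is to give a short one. We cite CLZ by the numbering of the 2012 arXiv version.

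Let $X_1,\dots,X_n$ be i.i.d.\ $N_p(\mu,\Sigma)$, with $\Sigma=(\sigma_{ij})$ and $\Omega=\Sigma^{-1}=(\omega_{ij})$. Write $|x|_w$ for the vector $\ell_w$ norm and $\|A\|_w=\sup_{|x|_w\le1}|Ax|_w$. For $0\le q<1$, with the convention $0^0=0$, the parameter space is
\[
\G_q(c,M)=\Big\{\Omega\succ0:\ \max_j\sum_{i=1}^p|\omega_{ij}|^q\le c,\ \ \|\Omega\|_1\le M,\ \
\frac{\lambda_{\max}(\Omega)}{\lambda_{\min}(\Omega)}\le M_1\Big\}.
\]
In the larger space $\G_q^*(c,M)$ the first constraint is relaxed: each column need only lie in the weak $\ell_q$ ball
\[
B_q(c)=\{\xi\in\R^p:\ |\xi|_{(l)}^q\le c/l\ \text{ for } 1\le l\le p\},
\]
where $|\xi|_{(1)}\ge\dots\ge|\xi|_{(p)}$ are the ordered magnitudes. The radii $c$ and $M$ may depend on $n$ and $p$. Throughout, $q$, $M_1>1$, $\beta>1$ and $c_1>0$ are fixed, $n$ is sufficiently large, and
\begin{equation}\label{eq:np}
p\ge c_1n^\beta,\qquad \log p=o(n).
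\end{equation}
Both conditions hold in the minimax theorems of CLZ. The letter $C$ and the symbol $\asymp$ refer to positive constants depending only on the fixed quantities. In the exactly sparse case the result reads as follows.

\begin{theorem}\label{thm:q0}
For all $k\ge1$, $M>0$ and $1\le w\le\infty$,
\[
\inf_{\hat\Omega}\sup_{\G_0(k,M)}\E\|\hat\Omega-\Omega\|_w^2\asymp M^2\min\Big\{k^2\frac{\log p}{n},\,1\Big\}.
\]
\end{theorem}

Theorem 1 of CLZ is the case $k=o(n^{1/2}(\log p)^{-3/2})$. The result for strong and weak $\ell_q$ balls, their Theorem 6, is obtained as Theorem \ref{thm:main} at the end of Section \ref{sec:lower}. Their formula needs a correction in one degenerate regime, $q>0$ and $c=o(M^q)$, where the constraint $\|\Omega\|_1\le M$ is inactive. Theorem \ref{thm:main} gives the rate there as well; see Remark \ref{rem:compare}.

Our lower bound keeps the plan that CLZ take from Cai and Zhou (2012). One bit is attached to each row, as in Assouad's method, and the support of the row is random, as in Le Cam's. In those papers the bit decides whether the row vanishes. The resulting chi-square distance is bounded by successive approximations of a log-determinant, followed by a tail bound for a remainder that is averaged over the other rows (CLZ, Lemmas 9--12 and Sections 7.5--7.6). We replace all of this by Lemma \ref{lem:sign} below. The determinant is evaluated exactly, and the other rows enter only through the bound $\|W^{-1}\|_1\le2$ for the submatrix $W$ that they form. There is thus no remainder to average. We also let the bit be the \emph{sign} of the row, which is what removes the restriction on $k$.

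This work is related to several other lower bounds for sparse matrices, a subject surveyed by Cai, Ren and Zhou (2016). Rigollet and Tsybakov (2012) gave a short argument for covariance matrices under the matrix $\ell_1$ norm. It perturbs a single row and column, and so would lose a factor $k$ in the squared spectral norm. Ren, Sun, Zhang and Zhou (2015) used sparse mixtures to obtain lower bounds for individual entries of $\Omega$. Cai and Wu (2020) studied detection, and Kumar, Pandey, Sarkar and Tian (2026) private estimation, of sparse covariance matrices. Both refer to Cai and Zhou (2012) for the ordinary estimation rate. We know of no earlier proof of the spectral norm lower bound of CLZ that avoids the remainder analysis.

Section \ref{sec:method} defines the estimator and Section \ref{sec:upper} bounds its risk. Section \ref{sec:lower} derives the lower bound and the optimal rates. Section \ref{sec:disc} discusses adaptation, which is not needed for the minimax theorem. The remaining proofs are in Section \ref{sec:proofs}.

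\section{Methodology}\label{sec:method}

We first fix some notation. Let $|A|_\infty=\max_{i,j}|a_{ij}|$. Let $e_i$ be the $i$th coordinate vector, $\one_T$ the indicator vector of a set $T$, and $\one$ the vector of ones. Put
\[
S=\frac1{n-1}\sum_{l=1}^n(X_l-\bar X)(X_l-\bar X)^\top,\qquad
\tau=\sqrt{\frac{\log p}{n}},\qquad
r=\min\{c(M\tau)^{1-q},\,M\}.
\]
The rate to be established is $r^2$. As in Cai, Liu and Luo (2011) and CLZ, the estimator is motivated by the fact that the residual $S\Omega-I$ has small entries.

\begin{lemma}\label{lem:res}
Let $Z=\max_{i,j}|(S\Omega-I)_{ij}|/\sqrt{\sigma_{ii}\omega_{jj}}$. Then $\PP(Z>9\tau)\le4p^{-6}$ and $\E Z^2\le C\tau^2$.
\end{lemma}

Let $\mathcal K$ be the compact set of symmetric matrices $A$ with $\|A\|_1\le M$ and all columns in $B_q(c)$. Define
\begin{equation}\label{eq:est}
\hat\Omega=\argmin_{A\in\mathcal K}|SA-I|_\infty,
\end{equation}
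with ties broken lexicographically.

\section{Minimax Upper Bounds}\label{sec:upper}

The error of \eqref{eq:est} can be bounded in terms of $Z$ for every sample, so no exceptional event has to be considered.

\begin{theorem}\label{thm:upper}
For all $c,M>0$ and $1\le w\le\infty$, the estimator \eqref{eq:est} satisfies $\E\|\hat\Omega-\Omega\|_w^2\le Cr^2$ for every $\Omega\in\G_q^*(c,M)$.
\end{theorem}

\begin{proof}
The matrix $D=\hat\Omega-\Omega$ is symmetric, so $\|D\|_\infty=\|D\|_1$. For $w<\infty$, H\"older's inequality gives $|(Dx)_i|^w\le\|D\|_1^{w-1}\sum_j|d_{ij}||x_j|^w$, and summing over $i$ shows $\|D\|_w\le\|D\|_1$. It therefore suffices to treat $w=1$.

Since $\Omega\in\mathcal K$ and $\sigma_{ii}\omega_{jj}\le M_1$, we have $|S\hat\Omega-I|_\infty\le|S\Omega-I|_\infty\le\sqrt{M_1}\,Z$. The identity
\begin{equation}\label{eq:id}
A-\Omega=\Omega(SA-I)-(S\Omega-I)^\top A,
\end{equation}
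which also underlies the upper bound of CLZ, then yields $|D|_\infty\le t:=2\sqrt{M_1}\,MZ$. A vector in $B_q(c)$ has at most $cx^{-q}$ entries of magnitude greater than $x$. Hence, for each column $j$,
\begin{equation}\label{eq:layer}
\sum_i|d_{ij}|=\int_0^t\#\{i:|d_{ij}|>x\}\,dx\le\int_0^t2c(x/2)^{-q}\,dx\le\frac{4c\,t^{1-q}}{1-q}.
\end{equation}
By Jensen's inequality and Lemma \ref{lem:res}, $\E\|D\|_1^2\le Cc^2(M\tau)^{2-2q}$. Finally, $\|D\|_1\le2M$.
\end{proof}

\section{Minimax Lower Bounds}\label{sec:lower}

We now show that no estimator improves on the rate in Theorem \ref{thm:upper}.

\begin{theorem}\label{thm:lower}
If $c\ge M^q$, then for all $1\le w\le\infty$,
\[
\inf_{\hat\Omega}\sup_{\G_q(c,M)}\E\|\hat\Omega-\Omega\|_w^2\ge r^2/C.
\]
\end{theorem}

\subsection{A Testing Bound for One Row}

Let $W$ be a symmetric $(p-1)\times(p-1)$ matrix. For $b\in\R^{p-1}$ put
\[
\Omega_b=\begin{pmatrix}1&b^\top\\ b&W\end{pmatrix}.
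\]
When $\Omega_b\succ0$, let $f_b$ be the joint density of $n$ independent $N_p(0,\Omega_b^{-1})$ vectors.

\begin{lemma}\label{lem:sign}
Let $k\ge1$ be an integer, $\epsilon>0$ and $F\subseteq\{1,\dots,p-1\}$. Suppose that
\[
\|W-I\|_1\le\tfrac12,\qquad k\epsilon\le\tfrac14,\qquad 4k^2e^{9n\epsilon^2}\le|F|.
\]
Let $g_+$ and $g_-$ be the averages of $f_{\epsilon\one_T}$ and $f_{-\epsilon\one_T}$, respectively, over all $k$-element subsets $T$ of $F$. Then $\int g_+\wedge g_-\ge\frac12$.
\end{lemma}

The proof is given in Section \ref{sec:signproof}.

\subsection{Lower Bound for Sparse Precision Matrices}

\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
Take $\mu=0$ and fix $\upsilon>0$ with $9\upsilon^2<1-1/\beta$ and $(1+\upsilon)/(1-\upsilon)\le M_1$. Set
\[
\epsilon=\upsilon\tau,\qquad s=\min\{c(M\tau)^{-q},\,1/\tau\},\qquad
a=\begin{cases}2^{-1/q}M,&q>0,\\ M/2,&q=0,\end{cases}
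\]
so that $r=Ms\tau$. We shall construct a random precision matrix $\Omega$ with $a\Omega\in\G_q(c,M)$ such that every estimator has Bayes risk
\begin{equation}\label{eq:goal}
\E\|\hat\Omega-\Omega\|_w\ge s\epsilon/32.
\end{equation}
Dividing the data by $\sqrt a$ changes $\Omega$ into $a\Omega$. So \eqref{eq:goal} and Jensen's inequality bound the minimax risk below by $(as\epsilon/32)^2\ge r^2/C$, as required. Steps 1 and 2 treat the case $s\ge2$.

\medskip\noindent\textbf{Step 1: Constructing the prior.}
Let $k=\lfloor s/2\rfloor\ge s/4$ and $m=\lfloor p/3\rfloor\ge p/4$. Since $2k\le1/\tau\le\sqrt n$, condition \eqref{eq:np} gives, for large $n$,
\begin{equation}\label{eq:check}
k\epsilon\le\upsilon/2\le\tfrac14,\qquad 4k^2e^{9n\epsilon^2}\le np^{9\upsilon^2}\le p/3.
\end{equation}
Choose $(T_1,\dots,T_m)$ uniformly among the $m$-tuples of $k$-element subsets of $\{m+1,\dots,p\}$ in which no index is used more than $k$ times. Given any $m-1$ or fewer of the sets, call an index in $\{m+1,\dots,p\}$ \emph{free} if they use it fewer than $k$ times. They have at most $mk$ elements in total, so at least $p-2m\ge p/3$ indices are free. In particular, such tuples exist, as the sets can be picked one after another.

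Let $\theta_1,\dots,\theta_m$ be independent uniform signs, independent of the sets, and define
\[
\Omega=I+\epsilon\sum_{i=1}^m\theta_i\big(e_i\one_{T_i}^\top+\one_{T_i}e_i^\top\big).
\]
Each column has at most $k$ nonzero off-diagonal entries, all equal to $\pm\epsilon$. Thus $\|\Omega-I\|_1\le k\epsilon$, the eigenvalues of $\Omega$ lie in $[1-\upsilon,1+\upsilon]$, and $\|a\Omega\|_1\le M$. Also $a^q\le c/2$: this follows from $c\ge M^q$ if $q>0$, and from $c\ge s\ge2$ if $q=0$. Therefore
\[
\sum_i|a\omega_{ij}|^q\le a^q+k(a\epsilon)^q\le\frac c2+\frac s2(M\tau)^q\le c,
\]
and $a\Omega\in\G_q(c,M)$.

\medskip\noindent\textbf{Step 2: Bounding the error in the row sums.}
Fix $i\le m$ and condition on $(\theta_l,T_l)_{l\ne i}$. This fixes the matrix $W$ obtained by deleting row and column $i$ of $\Omega$, and $\|W-I\|_1\le k\epsilon$. The set $T_i$ is now a uniform $k$-element subset of the set $F$ of free indices, and $\theta_i$ is an independent uniform sign. After coordinate $i$ is moved to the front, the data have density $g_\pm$ given $\theta_i=\pm1$, and Lemma \ref{lem:sign} applies by \eqref{eq:check}.

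The $i$th row sum of $\Omega$ is $1+\theta_ik\epsilon$, whatever $T_i$ is. With $R=(\hat\Omega\one)_i-1$, the conditional mean of $|((\hat\Omega-\Omega)\one)_i|$ is therefore
\[
\frac12\int\big(|R-k\epsilon|\,g_++|R+k\epsilon|\,g_-\big)\ge k\epsilon\int g_+\wedge g_-\ge\frac{k\epsilon}2.
\]
Every $p\times p$ matrix $A$ satisfies $|A\one|_1\le p^{1-1/w}|A\one|_w\le p\|A\|_w$. Consequently
\[
\E\|\hat\Omega-\Omega\|_w\ge\frac1p\sum_{i=1}^m\E\big|((\hat\Omega-\Omega)\one)_i\big|\ge\frac mp\cdot\frac{k\epsilon}2\ge\frac{s\epsilon}{32}.
\]

\medskip\noindent\textbf{Step 3: The case $s<2$.}
Here the parameter space may contain only diagonal matrices, and we use the diagonal argument of Cai, Zhang and Zhou (2010). Let $\Omega=I$ with probability $1/2$, and otherwise let $\Omega=I+\epsilon e_je_j^\top$ with $j$ uniform. Then $a\Omega\in\G_q(c,M)$, because $a(1+\epsilon)\le M$, $M^q\le c$ and $1+\epsilon\le M_1$.

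Under $\Omega=I$, the likelihood ratios of the $p$ alternatives are independent, with mean $1$ and second moment $\{(1+\epsilon)^2/(1+2\epsilon)\}^{n/2}\le e^{n\epsilon^2/2}\le p$. Their average thus has variance at most $1$. So the null density $h_0$ and the mixture $h_1$ of the alternatives satisfy $\int|h_1-h_0|\le1$, that is, $\int h_0\wedge h_1\ge1/2$. Each alternative is at distance $\epsilon$ from $I$ in $\|\cdot\|_w$. By the triangle inequality, the Bayes risk is at least $\frac\epsilon2\int h_0\wedge h_1\ge\epsilon/4$, which gives \eqref{eq:goal}. \qed

\medskip
The two bounds combine to give the optimal rates.

\begin{theorem}\label{thm:main}
Let $\G$ be $\G_q(c,M)$ or $\G_q^*(c,M)$, and let $1\le w\le\infty$. If $c\ge M^q$, then
\begin{equation}\label{eq:rate}
\inf_{\hat\Omega}\sup_{\G}\E\|\hat\Omega-\Omega\|_w^2\asymp
\min\Big\{M^{2-2q}c^2\Big(\frac{\log p}{n}\Big)^{1-q},\ M^2\Big\}.
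\end{equation}
If $q>0$ and $c<M^q$, then \eqref{eq:rate} holds with $c^{1/q}$ in place of $M$ on the right.
\end{theorem}

\begin{proof}
The first claim follows from Theorems \ref{thm:upper} and \ref{thm:lower}, since $\G_q\subseteq\G_q^*$. For the second, every $\xi\in B_q(c)$ has $|\xi|_1\le\sum_l(c/l)^{1/q}\le c^{1/q}/(1-q)$. Hence
\[
\G_q(c,c^{1/q})\subseteq\G\subseteq\G_q^*\big(c,c^{1/q}/(1-q)\big),
\]
and the same two theorems apply.
\end{proof}

Theorem \ref{thm:q0} is the case $q=0$, $c=k$.

\begin{remark}\label{rem:compare}
Theorem 6 of CLZ states the rate $c^2(M\tau)^{2-2q}$ under the conditions $\log p=O(n^{1/3})$ and
\begin{equation}\label{eq:clz}
c_0(M\tau)^q\le c=o\big(M^q\tau^{q-1}/\log p\big),
\end{equation}
where $c_0>0$ is fixed. Under \eqref{eq:clz} the minimum in \eqref{eq:rate} is its first term. So Theorem \ref{thm:main} proves their statement whenever $M^q=O(c)$, which is automatic for $q=0$, and shows that it fails otherwise. The failure can also be seen directly. For $q=1/2$, $c=1$ and $p=n^2$, the choices $M=1$ and $M=1/\tau$ both satisfy \eqref{eq:clz} and define the same space $\G_q$, yet the stated rates are $\tau$ and $1$.

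The exception disappears if sparsity is imposed on the off-diagonal entries only, as in Cai and Zhou (2012). Our proof then gives the stated rate throughout \eqref{eq:clz}. Indeed, the lower bound used $c\ge M^q$ only to make room for the diagonal. In the upper bound, with $\mathcal K$ changed accordingly, the diagonal adds $t$ to \eqref{eq:layer}, and $\E t^2\le CM^2\tau^2\le Cr^2$ by \eqref{eq:clz}.
\end{remark}

\section{Discussions}\label{sec:disc}

The advantage of random signs can be read off from the variance of the first coordinate under $\Omega_b$, which is $1/(1-b^\top W^{-1}b)$. Passing from $b=0$ to $b=\epsilon\one_T$ changes it by an amount of order $k\epsilon^2$. The sample variance detects this once $k\gg\sqrt n/\log p$, so a prior that switches rows on and off cannot cover all sparsity levels. Passing from $b$ to $-b$ leaves the variance unchanged.

The estimator \eqref{eq:est} was chosen for the brevity of its analysis. It depends on $q$, $c$ and $M$, and is not meant for computation. Besides the minimax theorem, CLZ proposed a fully data-driven two-stage procedure, ACLIME. We note that a variant of its first stage alone attains the rate. Let $\hat\sigma=\max_iS_{ii}$, and let the $j$th column of $\tilde\Omega$ solve the linear program
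\begin{equation}\label{eq:lp}
\min|b|_1\quad\text{subject to}\quad|Sb-e_j|_\infty\le18\tau\hat\sigma\,b_j.
\end{equation}
Symmetrize as in CLIME, by keeping whichever of $\tilde\omega_{ij}$ and $\tilde\omega_{ji}$ is smaller in magnitude, and call the result $\check\Omega$. If some program is infeasible or $\|\tilde\Omega\|_1>p/\hat\sigma$, set $\check\Omega=0$ instead.

\begin{proposition}\label{prop:adapt}
The estimator $\check\Omega$, which does not depend on $q$, $c$, $M$, $M_1$ or $w$, attains the rates in Theorem \ref{thm:main}.
\end{proposition}

\section{Proofs}\label{sec:proofs}

We prove Lemmas \ref{lem:res} and \ref{lem:sign}, which completes the proof of Theorems \ref{thm:q0}--\ref{thm:main}, and then Proposition \ref{prop:adapt}.

\subsection{Proof of Lemma \ref{lem:res}}

For every $x\ne0$, the ratio $x^\top Sx/x^\top\Sigma x$ is distributed as $U\sim\chi^2_{n-1}/(n-1)$. The standard bound $\PP(|U-1|>t)\le2e^{-(n-1)t^2/8}$ for $0<t<1$ (Wainwright, 2019, Example 2.11) gives
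\begin{equation}\label{eq:chi}
\PP(|U-1|>9\tau)\le2p^{-8}.
\end{equation}
Put $x=e_i/\sqrt{\sigma_{ii}}$, $y=\Omega e_j/\sqrt{\omega_{jj}}$ and $v_\pm=(x\pm y)/2$. Then
\[
\frac{(S\Omega-I)_{ij}}{\sqrt{\sigma_{ii}\omega_{jj}}}=v_+^\top(S-\Sigma)v_+-v_-^\top(S-\Sigma)v_-,
\qquad v_+^\top\Sigma v_++v_-^\top\Sigma v_-=1.
\]
So $Z$ is bounded by the maximum of at most $2p^2$ variables distributed as $|U-1|$. The union bound gives the first claim. The Cauchy--Schwarz inequality gives
\[
\E Z^2\le81\tau^2+2p^2\big\{2p^{-8}\,\E(U-1)^4\big\}^{1/2}\le81\tau^2+Cp^{-2},
\]
and the second claim follows from \eqref{eq:np}. \qed

\subsection{Proof of Lemma \ref{lem:sign}}\label{sec:signproof}

The matrix $W$ is positive definite, and the Neumann series shows that $\|W^{-1}\|_\infty=\|W^{-1}\|_1\le2$. Let $T,T'$ be independent uniform $k$-element subsets of $F$, and put $u_j=\frac12|(W^{-1}\one_T)_j|$. Then
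\begin{equation}\label{eq:u}
0\le u_j\le1,\qquad\sum_ju_j\le k.
\end{equation}
Write $b=\epsilon\one_T$, $b'=\epsilon\one_{T'}$ and
\[
x=b^\top W^{-1}b,\qquad y=b'^\top W^{-1}b',\qquad z=b^\top W^{-1}b'.
\]
Each of $x$, $y$ and $|z|$ is nonnegative and at most $2k\epsilon^2\le\epsilon/2\le1/8$.

By the Schur complement formula, $\det\Omega_d=(1-d^\top W^{-1}d)\det W$ for every vector $d$, and $\Omega_d\succ0$ when this is positive. That is the case for $d=\pm b$, $\pm b'$ and $\pm b\pm b'$. Since $\Omega_b+\Omega_{b'}-\Omega_0=\Omega_{b+b'}$, the function $f_bf_{b'}/f_0$ is a constant multiple of the density $f_{b+b'}$. Comparing normalizing constants gives
\[
\int\frac{f_bf_{b'}}{f_0}=K(z),\qquad\text{where}\quad K(t)=\Big\{\frac{(1-x)(1-y)}{1-x-y-2t}\Big\}^{n/2}.
\]
Reversing the sign of $b$ or of $b'$ reverses the sign of $z$ and preserves $x$ and $y$. Hence, by the Cauchy--Schwarz inequality,
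\begin{equation}\label{eq:cs}
\Big(\int|g_+-g_-|\Big)^2\le\int\frac{(g_+-g_-)^2}{f_0}=2\,\E\{K(z)-K(-z)\}.
\end{equation}
For $|t|\le1/8$ we have $1-x-y-2t\ge1/2$, so $0\le(\log K)'(t)\le2n$. Moreover $K(0)=\{1+xy/(1-x-y)\}^{n/2}\le e^{nxy}\le e^{n\epsilon^2}$. It follows that
\begin{equation}\label{eq:K}
K(z)-K(-z)\le K(0)\big(e^{2n|z|}-e^{-2n|z|}\big)\le e^{n\epsilon^2}\big(e^{4n|z|}-1\big).
\end{equation}

Let $H=e^{8n\epsilon^2}$. We have $|z|\le2\epsilon^2\sum_{j\in T'}u_j$, and $H^u\le1+Hu$ for $0\le u\le1$ by convexity. Thus $e^{4n|z|}\le\prod_{j\in T'}(1+Hu_j)$. Expand the product and use $\PP(J\subseteq T')\le(k/|F|)^{|J|}$ for $J\subseteq F$. Together with \eqref{eq:u}, this gives
\begin{equation}\label{eq:mgf}
\E\big(e^{4n|z|}\,\big|\,T\big)\le\prod_{j\in F}\Big(1+\frac{kHu_j}{|F|}\Big)\le\exp\Big(\frac{k^2H}{|F|}\Big)\le1+\frac{2k^2H}{|F|},
\end{equation}
where the last step uses $k^2H\le|F|$. By \eqref{eq:cs}--\eqref{eq:mgf},
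\[
\Big(\int|g_+-g_-|\Big)^2\le\frac{4k^2e^{9n\epsilon^2}}{|F|}\le1.
\]
Therefore $\int g_+\wedge g_-=1-\frac12\int|g_+-g_-|\ge\frac12$. \qed

\begin{remark}
When $W=I$, we have $z=\epsilon^2|T\cap T'|$, and \eqref{eq:mgf} is the classical overlap bound of sparse detection (Baraud, 2002; Ingster and Suslina, 2003). The point of \eqref{eq:u} is that the same bound survives for every admissible $W$. Comparing two mixtures in a weighted $L^2$ norm, as in \eqref{eq:cs}, is a device familiar from functional estimation; see, for example, Cai and Low (2011).
\end{remark}

\subsection{Proof of Proposition \ref{prop:adapt}}

Let $\Omega\in\G_q^*(c,M)$, $L=\lambda_{\max}(\Omega)$ and $\bar\sigma=\max_i\sigma_{ii}\le M_1/L$. By Lemma \ref{lem:res} and \eqref{eq:chi}, the event
\[
\mathcal E=\{Z\le9\tau,\ \bar\sigma/2\le\hat\sigma\le2\bar\sigma\}
\]
has probability at least $1-6p^{-6}$.

Since $\bar\sigma\omega_{jj}\ge\sigma_{jj}\omega_{jj}\ge1$, we have $\sqrt{\sigma_{ii}\omega_{jj}}\le\bar\sigma\omega_{jj}$. So on $\mathcal E$ the columns of $\Omega$ are feasible for \eqref{eq:lp}. Then $\|\tilde\Omega\|_1\le\|\Omega\|_1\le\sqrt p\,L\le p/\hat\sigma$ for large $n$, and the estimator is not reset to zero. With $d=|\tilde\Omega-\Omega|_\infty$, identity \eqref{eq:id} gives
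\[
d\le18\tau\hat\sigma M\{(L+d)+L\}\le36M_1M\tau(2+d/L).
\]
Considering $d\le L$ and $d>L$ separately, we get $\min(d,L)\le t:=108M_1M\tau$.

Symmetrization increases neither $d$ nor the $\ell_1$ norm of any column, so $\sum_i|\check\omega_{ij}|\le\sum_i|\omega_{ij}|$. Apply the inequality $|x-y|\le|x|-|y|+2\min(|y|,|x-y|)$ with $x=\check\omega_{ij}$ and $y=\omega_{ij}$, and sum over $i$. As $|\omega_{ij}|\le L$, we obtain on $\mathcal E$
\[
\sum_i|\check\omega_{ij}-\omega_{ij}|\le2\sum_i\min(|\omega_{ij}|,t)\le2\min\Big\{\int_0^tcx^{-q}\,dx,\ M\Big\}\le Cr.
\]

Off $\mathcal E$ we use $\|\check\Omega-\Omega\|_1\le M+p/S_{11}$. Since $1/\sigma_{11}\le L\le M$ and $\E U^{-4}\le C$, we have $\E S_{11}^{-4}\le CM^4$. By the Cauchy--Schwarz inequality, the complement of $\mathcal E$ contributes at most $CM^2/p\le CM^2\tau^2$ to the risk.

As $\check\Omega$ is symmetric, its risk in every $\ell_w$ norm is thus at most $C(r^2+M^2\tau^2)$. This is at most $Cr^2$ when $M^q\le Cc$, which covers the first case of Theorem \ref{thm:main}. In the second case, apply the bound with $c^{1/q}/(1-q)$ in place of $M$. \qed

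\end{document}
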